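# Explaining and Breaking the $n^{2/3}$ Regret Barrier in Training-Free Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

RoBoT (He et al., 2024) ranks $N$ architectures by a linear combination of $M$ training-free metrics. Its analysis rests on a partial monitoring game that rewards Precision@$T$ but reveals only the relevance of the highest-scoring architecture. He et al. state a regret bound of $\widetilde O(n^{2/3})$ over $n$ rounds. When all rankings are available, the regret is known to be $\Theta(\sqrt n)$, which suggests that well-chosen metrics could improve the exponent.

We show that this requires many metrics. In the standard model, where relevance may vary between rounds, **every** set of metric vectors in general position with $M<T$ and $N\ge 2T+M$ has minimax regret $\Omega(n^{2/3})$. Conversely, for $T\ge2$ and $N\ge 2T$, an explicit set with $M=2T-2$ has regret $\Theta(\sqrt n)$. The lower bound comes from a theorem on finite point sets. Under the same hypotheses, some $T$-point subset that can be cut off by a hyperplane contains a point that is never the farthest point beyond such a hyperplane.

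## 1 Introduction

Training-free metrics score a neural architecture at almost no cost, but their quality depends on the task. He et al. (2024) therefore tune a weighted sum of several metrics. Each round selects a weight vector and trains the architecture with the largest score. To analyze this procedure, they measure a weight vector by its Precision@$T$ and treat the single training run as partial feedback. Under an expressiveness condition on the metrics, they obtain regret $\widetilde O(n^{2/3})$ from a theorem of Kirschner et al. (2020). This bound is the source of the $T^{-1/3}$ term in their Theorem 2.

There is reason to suspect that the exponent is loose. Chaudhuri and Tewari (2017) proved the same rate for a learner that may play any ranking, and Zhang and Tewari (2023) improved it to $\sqrt n$. A single hard example would not settle the matter for linear combinations, because the metrics are chosen by the designer.

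We give a lower bound that does not depend on this choice. For metric vectors in general position, with $M<T$ and $N\ge2T+M$, no algorithm improves the exponent $2/3$ against random relevance (Theorem 1). We then construct $2T-2$ metrics that give exponent $1/2$ for any $T\ge 2$ and $N\ge2T$ (Theorem 2). For $T\ge2$ and $N\ge3T$, the least number of metrics in general position that permits square-root regret thus lies between $T$ and $2T-2$.

Section 3 defines the game, Section 4 presents the results, and Section 5 discusses their hypotheses. All proofs are in Appendix A.

## 2 Related Work

**Ranking with top-1 feedback.** The closest results are those of Chaudhuri and Tewari (2017) and Zhang and Tewari (2023) described above. Their unrestricted game is the case $M=N-1$ of ours, with affinely independent metric vectors. Chaudhuri and Tewari also study feature-based rankers, but for surrogate losses and with items that change every round. We know of no earlier lower bound of order $n^{2/3}$ for Precision@$T$ that holds for every fixed feature set in general position and of small dimension.

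**Partial monitoring.** The regret exponent of a finite game is determined by local and global observability (Bartók et al., 2014; Lattimore and Szepesvári, 2019; Kirschner et al., 2020). Our Proposition 1 specializes that classification, with explicit constants and standard proofs. The classification does not say which point sets give locally observable games. That question is the subject of this paper.

**Discrete geometry.** A $T$-point subset that can be cut off by a hyperplane is called a $T$-set. Rotating hyperplanes is a standard way to study such sets (Wagner, 2008), and our lower bound uses it. Our construction uses the moment curve and the squared polynomials familiar from neighborly polytopes (Gale, 1963). The property we study extends strict antipodality (Danzer and Grünbaum, 1962; Gerencsér and Harangi, 2019). Naszódi et al. (2023) study a different extension, which forces neighborliness. Ours does not (Section 5), so dimension bounds for neighborly polytopes do not yield Theorem 1.

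## 3 Observations and Motivations

Identify each architecture with its vector of metric values. The search space is then a known set $X\subset\mathbb R^M$ of $N$ distinct points, and we assume $N\ge2T$ unless stated otherwise. The set is in *general position* if any $M+1$ or fewer of its points are affinely independent.

We allow every weight vector $w$ whose scores $\langle w,u\rangle$, $u\in X$, are distinct. Its *shortlist* $S(w)$ consists of the $T$ highest-scoring points, and its *leader* $A(w)$ is the highest-scoring point.

An oblivious adversary fixes relevance functions $f_1,\dots,f_n:X\to\{0,1\}$. In round $\tau$, the learner chooses $w_\tau$, observes only $f_\tau(A(w_\tau))$, and earns

$$\rho(w_\tau,f_\tau)=\frac1T\sum_{u\in S(w_\tau)}f_\tau(u).$$

The minimax regret over randomized learners is

$$\mathrm{Reg}^*_n(X)=\inf_{\text{learner}}\ \sup_{f_1,\dots,f_n}\Big(\max_w\sum_{\tau}\rho(w,f_\tau)-\mathbb E\sum_\tau\rho(w_\tau,f_\tau)\Big).$$

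Call $X$ *expressive* if every member of a shortlist is the leader of some weight vector. Since $S(w)$ and $S(-w)$ are disjoint, this is equivalent to the expressiveness condition of He et al.

Expressiveness lets the learner observe any shortlisted architecture, but possibly only by giving up a good shortlist. For example, let $X$ be a convex polygon, let $T=3$, and take consecutive vertices $u_1,u_2,u_3,u_4$. As $w$ rotates, the leader changes from $u_2$ to $u_3$, and the shortlist changes from $\{u_1,u_2,u_3\}$ to $\{u_2,u_3,u_4\}$. For $u_3$ to lead the first shortlist, the leader must change first. For $u_2$ to lead the second, the shortlist must change first. No polygon allows both.

In higher dimensions, different paths of weights can produce the two changes in different orders, so this argument fails. This leaves two questions.

**RQ1:** *Can a small number of suitably chosen metrics give a regret exponent below $2/3$?*

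**RQ2:** *How many metrics suffice for square-root regret, and must this number grow with $N$?*

## 4 Our Methodology

### 4.1 Reducing Regret to Geometry

Call $X$ *locally expressive* if, for every shortlist $S$ and every $a\in S$, some $w$ has $S(w)=S$ and $A(w)=a$.

**Proposition 1.** *Let $N\ge2T$. The upper bounds below hold for all $n$, and the lower bounds hold for $n\ge T^2$.*

*(a) If $X$ is locally expressive, then*
$$\frac{\sqrt n}{32T}\le \mathrm{Reg}^*_n(X)\le\sqrt{2nN\ln(N/T)}.$$

*(b) If $X$ is expressive but not locally expressive, then*
$$\frac1{16}\Big(\frac n{T^2}\Big)^{2/3}\le \mathrm{Reg}^*_n(X)\le3\Big(\frac{(M+1)N\ln N}{T}\Big)^{1/3}n^{2/3}.$$

*(c) If $X$ is not expressive, then $\mathrm{Reg}^*_n(X)\ge n/(16T^2)$.*

The proof is in Appendix A.1. The lower bounds use only i.i.d. relevance functions.

### 4.2 Ruling Out Few Metrics

Our main result answers RQ1.

**Theorem 1.** *Let $X\subset\mathbb R^M$ be in general position, with $M<T$ and $N\ge2T+M$. Then $X$ is not locally expressive. Consequently, for all $n\ge T^2$,*
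$$\mathrm{Reg}^*_n(X)\ge\frac1{16}\Big(\frac n{T^2}\Big)^{2/3}.$$
*If $X$ is also expressive, then $\mathrm{Reg}^*_n(X)=\Theta(n^{2/3})$ as $n\to\infty$.*

The proof is in Appendix A.2. An affine dependence among points of $X$ gives sign conditions under which one point always outscores another. The difficulty is to satisfy these conditions with a halfspace containing *exactly* $T$ points, since local expressiveness says nothing about other sizes.

We rotate one facet of the convex hull about each of its $M$ ridges. This produces $M$ orders on the remaining points. Local expressiveness restricts the positions of each pair of points in these orders, and an extremal argument shows that the restrictions are inconsistent.

### 4.3 Reaching Square-Root Regret with More Metrics

The next result answers RQ2.

**Theorem 2.** *Let $T\ge2$, $N\ge2T$ and $M=2T-2$. The set $X=\{(j,j^2,\dots,j^M):1\le j\le N\}$ is in general position and is locally expressive. Hence $\mathrm{Reg}^*_n(X)\le\sqrt{2nN\ln(N/T)}$ for all $n$, and $\mathrm{Reg}^*_n(X)=\Theta(\sqrt n)$ as $n\to\infty$.*

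The proof is in Appendix A.3.

## 5 Discussion and Theoretical Analyses

### 5.1 Regret at Finite Horizons

The regret bound in Theorem 1 concerns $n\ge T^2$, whereas He et al. apply their bound at $n=T$. A specific search space gives a lower bound at every horizon.

**Proposition 2.** *Let $T\ge4$ and $N\ge4T$, and let $X$ be the vertex set of a regular $N$-gon. Then $X$ is expressive and, for all $n\ge1$,*
$$\mathrm{Reg}^*_n(X)\ge\frac1{256}\min\big\{n,\ (N/T)^{1/3}n^{2/3}\big\}.$$

The proof is in Appendix A.4. For $M=2$, the worst-case dependence on $N$ and $T$ in the upper bound of Proposition 1(b) is therefore tight up to a factor $O((\ln N)^{1/3})$.

### 5.2 Discussion of the Hypotheses

**Influence of $N$.** Theorem 1 needs some lower bound on $N$. When $N=T+1$, local expressiveness asks that any two points can be ranked first and last, which is strict antipodality. Gerencsér and Harangi (2019) construct strictly antipodal sets of size $2^{M-1}+1$ in $\mathbb R^M$. The property survives small perturbations and passing to subsets. So $\lceil\log_2T\rceil+1$ metrics in general position suffice in this case.

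**Influence of general position.** General position holds almost surely after adding independent Gaussian noise of any positive variance to the metrics. We do not prove Theorem 1 for degenerate sets. The set $\{\pm e_1,\dots,\pm e_T\}\subset\mathbb R^T$, which is degenerate for $T\ge3$, shows that local expressiveness does not force neighborliness. Its shortlists depend only on the signs of $w$, and its leader is determined by the largest $|w_i|$. It is therefore locally expressive, although its convex hull is not even 2-neighborly.

**Influence of the observation.** Suppose the learner may train any one member of its shortlist instead of the leader. The algorithm for Proposition 1(a) then has regret at most $\sqrt{2nN\ln(N/T)}$ on every $X$, with no expressiveness assumption. The barrier is thus caused by the rule that only the leader is trained.

**Influence of the relevance model.** Our lower bounds also hold when rewards are given by a fixed mean vector $\theta\in[0,1]^X$ and observations have standard Gaussian noise. This is the linear model of Kirschner et al., whose upper bound is uniform over bounded parameters. He et al. instantiate it with a binary parameter. Our hard parameters have fractional entries, as arises when relevance depends on training randomness. We make no claim for a fixed binary parameter, or about the rank of the architecture finally returned.

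## 6 Conclusion

For metric vectors in general position with $M<T$ and $N\ge2T+M$, neither a better algorithm nor a better choice of metrics improves the regret exponent $2/3$ in this game. With $2T-2$ metrics, exponent $1/2$ is attainable on arbitrarily large search spaces. The exact threshold between $T$ and $2T-2$ remains open, as does the extension of Theorem 1 to degenerate sets.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

We use the standard bound for entropic mirror descent (Audibert et al., 2014; Lattimore and Szepesvári, 2020, Chapter 28). Let $Q$ be a compact convex set of probability vectors that contains one of full support, and let $H$ denote entropy. Start mirror descent with step size $\eta$ at the maximizer $\pi_1$ of $H$ on $Q$. For nonnegative loss vectors $\hat\ell_\tau$, its iterates $\pi_\tau\in Q$ satisfy, for all $\pi\in Q$,

$$\sum_\tau\langle\pi_\tau-\pi,\hat\ell_\tau\rangle\le\frac{H(\pi_1)-H(\pi)}\eta+\frac\eta2\sum_\tau\sum_i\pi_\tau(i)\hat\ell_\tau(i)^2. \tag{1}$$

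Let $V$ be the union of all shortlists, and put $\ell_\tau=1-f_\tau$.

**Upper bound in (a).** Let $Q\subset\mathbb R^V$ be the convex hull of the vectors $\mathbf 1_S/T$ over all shortlists $S$. In round $\tau$, draw a shortlist $S$ with $\mathbb E[\mathbf 1_S/T]=\pi_\tau$, and then draw $a$ uniformly from $S$. Play a weight vector with shortlist $S$ and leader $a$.

The leader has law $\pi_\tau$, and the expected loss is $\langle\pi_\tau,\ell_\tau\rangle$. The estimate $\hat\ell_\tau(u)=\ell_\tau(u)\mathbf 1[u=a]/\pi_\tau(u)$ is unbiased, with $\mathbb E\sum_u\pi_\tau(u)\hat\ell_\tau(u)^2\le N$. Since $H(\mathbf 1_S/T)=\ln T$, (1) bounds the regret by $\ln(N/T)/\eta+\eta nN/2$. Optimizing $\eta$ gives the claim.

**Upper bound in (b).** There are at most $2\sum_{i\le M}\binom{N-1}i\le N^{M+1}$ shortlists (Cover, 1965). Put $D=(M+1)\ln N$, and let $Q$ be the set of all distributions on shortlists.

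With probability $1-\gamma$, play a shortlist drawn from $\pi_\tau$ and set $\hat\ell_\tau=0$. Otherwise, draw $a$ uniformly from $V$, play a weight vector with leader $a$, and set
$$\hat\ell_\tau(S)=\frac{|V|}{\gamma T}\,\ell_\tau(a)\mathbf 1[a\in S].$$
This estimate is unbiased for the loss of $S$ and has second moment at most $N/(\gamma T)$. By (1) with the best $\eta$, the regret is at most $\gamma n+\sqrt{2DnN/(\gamma T)}$. Take $\gamma=(DN/(nT))^{1/3}$. If this exceeds $1$, the claimed bound exceeds $n$ and holds trivially.

**Lower bounds.** Fix a shortlist $S$ and a point $a\in S$. Some shortlist omits $a$ because $N\ge2T$. Let $k\in[1,T]$ be the minimum of $|S\setminus S'|$ over shortlists $S'$ that omit $a$.

Define $v$ to be $1$ on $S\setminus\{a\}$, $1-k$ at $a$, and $0$ elsewhere. Writing $v(S')=\sum_{u\in S'}v(u)$, we have:

- $v(S)=T-k$.
- Every shortlist omitting $a$ has $v(S')\le T-k$, and at least one attains equality.
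- Every shortlist $S'\ne S$ containing $a$ has $v(S')\le T-k-1$.

For $0<\varepsilon\le1$, draw all relevance values independently, with mean vector
$$\theta^\pm=\frac12+\frac{v\pm\varepsilon\mathbf 1_{\{a\}}}{4T}\in[1/4,3/4]^X.$$
Let $R^\pm$ be the expected regret against the shortlist of highest mean reward. Each is at most the learner's worst-case regret. Let $n_S$ count the rounds with shortlist $S$, and let $n_a$ count those with leader $a$. The three facts above give
$$R^+\ge\frac{\varepsilon\,(n-\mathbb E^+n_S)}{4T^2},\qquad R^-\ge\frac{\varepsilon\,\mathbb E^-n_S}{4T^2}.$$

The two environments differ only at $a$. For Bernoulli laws, $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. By the chain rule, the divergence between the laws of the two transcripts is at most $\frac{4\varepsilon^2}{3T^2}\mathbb E^+n_a$. The same bound holds for standard Gaussian noise. By Pinsker's inequality, a divergence of at most $1/3$ gives total variation below $1/2$. Hence

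$$\mathbb E^+n_a\le\frac{T^2}{4\varepsilon^2}\quad\Longrightarrow\quad\max(R^+,R^-)\ge\frac{\varepsilon n}{16T^2}. \tag{2}$$

For (a), take $\varepsilon=T/(2\sqrt n)$, so that the premise of (2) always holds. For (c), take a shortlisted point $a$ that is never a leader, and $\varepsilon=1$.

For (b), choose $S$ and $a$ that violate local expressiveness, and put $\varepsilon=(T^2/n)^{1/3}$. Each round with leader $a$ uses a shortlist that contains $a$ and differs from $S$. It therefore costs at least $1/(4T^2)$ under $\theta^+$. If the premise of (2) fails, then $R^+\ge1/(16\varepsilon^2)$. In either case, the regret is at least $(n/T^2)^{2/3}/16$. ∎

### A.2 Proof of Theorem 1

For an affine function $h$ with no zero on $X$, its *level* is the number of points of $X$ at which it is positive. A *sign cone* is the set of affine functions with prescribed strict signs on some subset of $X$.

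**Lemma 1.** *The levels attained in a sign cone $K$ form an interval of integers. Suppose that $X$ is locally expressive, that $K$ attains level $T$, and that $K$ prescribes a positive sign at $a$. Then some $h\in K$ has $a$ as its unique maximizer on $X$.*

*Proof.* The cone $K$ is open and convex, and the hyperplanes $\{h:h(u)=0\}$, $u\in X$, are distinct. Take two members of $K$ with no zero on $X$. After a small perturbation of both, the segment joining them crosses these hyperplanes one at a time. Each crossing changes the level by one, which proves the first claim.

If $h\in K$ has level $T$, a small perturbation shows that its positive set $S$ is a shortlist. Choose $w$ with $S(w)=S$ and $A(w)=a$. For a suitable constant $c$, the function $\langle w,\cdot\rangle-c$ has the same signs as $h$ on $X$, so it lies in $K$. ∎

**The orders defined by a facet.** Let $B$ be the vertex set of a facet of $\operatorname{conv}X$. General position gives $|B|=M$. Put
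$$Y=X\setminus B,\qquad t=T-M,$$
so that $1\le t<|Y|$.

Choose an affine function $g$ that is zero on $B$ and positive on $Y$. For each $b\in B$, choose an affine function $\phi_b$ that is $1$ at $b$ and $0$ on $B\setminus\{b\}$. Define $\xi_b(y)=\phi_b(y)/g(y)$ for $y\in Y$.

For any affine $h$, the function $h-\sum_bh(b)\phi_b$ vanishes on $B$ and is therefore a multiple of $g$. Thus, for $y,y'\in Y$ and $\delta_b=\xi_b(y)-\xi_b(y')$,

$$\frac{h(y)}{g(y)}-\frac{h(y')}{g(y')}=\sum_{b\in B}\delta_b\,h(b). \tag{3}$$

Each $\xi_b$ is injective. Indeed, if two points had the same value $\gamma$, the nonzero function $\phi_b-\gamma g$ would vanish at $M+1$ points of $X$.

*Order $b$* lists $Y$ by decreasing $\xi_b$. Let $r_b(y)\ge1$ be the position of $y$ in this order, and let
$$P(y,y')=\{b\in B:r_b(y)<r_b(y')\}$$
be the set of orders in which $y$ precedes $y'$. We will use the following fact.

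> **(F)** For $x\in B$, $E\subseteq B\setminus\{x\}$ and $1\le j<|Y|$, some affine function is positive on $\{x\}\cup E$ and on the first $j$ points of order $x$, and negative on the rest of $X$.

To obtain it, take $\phi_x-\gamma g$ with $\gamma$ between the $j$th and $(j+1)$st largest values of $\xi_x$. Then add small multiples of the functions $\phi_b$, $b\neq x$, with the required signs.

Say that $y$ *yields to* $y'$ if $P(y,y')$ and $P(y',y)$ are both nonempty and $\max_b|\delta_b|$ is attained at an element of $P(y',y)$.

**Lemma 2.** *Under the hypotheses of Theorem 1, local expressiveness implies the following.*

*(R1) If $r_x(y)\le t$ for some $x$, there is no $y'$ that $y$ precedes in every order.*

*(R2) If each of $y,y'$ precedes the other in some order, at least one yields to the other.*

*(R3) Suppose that $y$ yields to $y'$, and put $P=P(y,y')$ and $p=|P|$. If $x\in P$ and $r_x(y)<t+p$, then*
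$$r_x(y')<t+p\qquad\text{and}\qquad r_b(y)\ge t+p\quad\text{for all }b\in P\setminus\{x\}.$$

*Proof.* **(R1).** Suppose that $\delta_b>0$ for all $b$. Then (3) expresses $h(y)$ as a combination of $h(y')$ and the values $h(b)$, with fixed positive coefficients. Taking $h\equiv1$ shows that the coefficients sum to $1$. So $y$ is never a unique maximizer.

The cone $\{h:h(y)>0\}$ attains level $N$. By (F), it also attains level $r_x(y)+1\le t+1\le T$. It therefore attains level $T$, and Lemma 1 gives a contradiction.

**(R2).** This is immediate from the definition.

**(R3).** For each $x\in P$, define the sign cone
$$K_x=\{h:\ h(y)>0>h(y'),\quad h>0\text{ on }B\setminus P,\quad h<0\text{ on }P\setminus\{x\}\}.$$
Choose $a\in B\setminus P$ with $|\delta_a|=\max_b|\delta_b|$. For $h\in K_x$, the left side of (3) is positive, and each term on the right with $b\ne x$ is negative. Hence
$$\delta_xh(x)>|\delta_a|\,h(a)\ge\delta_xh(a),$$
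so $h(x)>h(a)>0$ throughout $K_x$. By Lemma 1, $K_x$ does not attain level $T$.

By (F) with $E=B\setminus P$, the cone $K_x$ attains the levels
$$j+1+M-p\qquad\text{for } r_x(y)\le j<r_x(y').$$
Suppose that $r_x(y)<t+p$. The first of these levels is then at most $T$, so by Lemma 1 *all* levels of $K_x$ are below $T$. Taking $j=r_x(y')-1$ gives $r_x(y')<t+p$.

Now suppose also that $r_b(y)<t+p$ for some $b\in P\setminus\{x\}$. Then all levels of $K_b$ are below $T$ as well. Define
$$h^*=\delta_b\phi_x-\delta_x\phi_b-\gamma g,$$
with $\gamma$ chosen so that $h^*(y)=0$. By (3), $h^*(y')=0$. Moreover, $h^*(x)>0>h^*(b)$. By general position, the zeros of $h^*$ in $X$ are exactly the $M$ affinely independent points of $(B\setminus\{x,b\})\cup\{y,y'\}$.

Choose an affine function $e$ that is positive on $(B\setminus P)\cup\{y\}$ and negative on $(P\setminus\{x,b\})\cup\{y'\}$. For small $\varepsilon>0$, neither $h^*+\varepsilon e$ nor $-h^*+\varepsilon e$ has a zero on $X$, and
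$$h^*+\varepsilon e\in K_x,\qquad -h^*+\varepsilon e\in K_b.$$
At each of the $N-M$ points where $h^*\ne0$, one of these two functions is positive. Their levels therefore sum to at least $N-M\ge2T$. This is impossible, since both are below $T$. ∎

The remaining step is purely combinatorial.

**Lemma 3.** *Let a finite set $Y$ carry a nonempty finite family of linear orders, and let $t$ be an integer with $1\le t<|Y|$. Then (R1), (R2) and (R3) cannot all hold, for any relation "yields to".*

*Proof.* Suppose that they hold. Let $L_b$ be the set of the first $t$ elements of order $b$.

**Step 1: we may assume that $\bigcap_bL_b=\emptyset$.** Put $C=\bigcap_bL_b$. If $|C|=t$, each element of $C$ precedes each element outside $C$ in every order, contrary to (R1). So $|C|<t$.

Delete $C$ and replace $t$ by $t-|C|\ge1$. For $y\notin C$ and $j\ge t$, the old position of $y$ is at most $j$ exactly when its new position is at most $j-|C|$. The three rules compare positions only with thresholds of this kind, and the sets $P(y,y')$ are unchanged. The rules therefore still hold, and the new sets $L_b$ have empty intersection.

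In particular, there are at least two orders. From now on, let $z_b$ be the first element of order $b$.

**Step 2: the sets $L_b$ are pairwise disjoint.** Otherwise, choose $x\ne b$ and $y\in L_x\cap L_b$ to minimize $\max(r_x(y),r_b(y))$. Let $I=\{a:y\notin L_a\}$. This set is nonempty by Step 1, and it contains neither $x$ nor $b$.

Fix $a\in I$. If $z_a$ preceded $y$ in order $x$, then $z_a\in L_a\cap L_x$ would contradict minimality. The same holds for order $b$. So $y$ precedes $z_a$ in two orders in which its position is at most $t$. By (R3), $y$ does not yield to $z_a$. Since $z_a$ precedes $y$ in order $a$, (R2) shows that $z_a$ yields to $y$.

Put $p_a=|P(z_a,y)|$. Applying (R3) in order $a$ gives
$$t<r_a(y)<t+p_a\qquad\text{for every }a\in I. \tag{4}$$
In particular, $p_a\ge2$.

Choose $a\in I$ with $p_a$ largest, and take $c\in P(z_a,y)\setminus\{a\}$. By (R3),
$$r_c(y)>r_c(z_a)\ge t+p_a.$$
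Thus $c\in I$, and (4) gives $r_c(y)<t+p_c\le t+p_a$. This is a contradiction.

**Step 3: disjoint sets are also impossible.** Call $(y,y',x)$ a *crossing triple* if $y$ yields to $y'$, $y\in L_x$ and $y'\notin L_x$. Such a triple exists, by (R2) applied to $z_x$ and $z_b$ for any $x\ne b$.

Choose a crossing triple $(y,y',x)$ with $p=|P(y,y')|$ largest. By (R3),
$$t<r_c(u')<t+p\qquad\text{for every crossing triple }(u,u',c). \tag{5}$$

Let $b\in P(y,y')\setminus\{x\}$. By (R3), $r_b(y)\ge t+p$, and by Step 2, $z_b\notin L_x$. Hence $z_b$ precedes $y$ in order $b$, while $y$ precedes $z_b$ in order $x$.

If $z_b$ yielded to $y$, then $(z_b,y,b)$ would be a crossing triple violating (5). So $y$ yields to $z_b$, and $(y,z_b,x)$ is a crossing triple.

By (5), the element $y'$ and the $p-1$ elements $z_b$, $b\in P(y,y')\setminus\{x\}$, all have positions in $\{t+1,\dots,t+p-1\}$ in order $x$. The elements $z_b$ are distinct by Step 2. None equals $y'$, because $y$ precedes $y'$ in order $b$. We have placed $p$ distinct elements in $p-1$ positions, a contradiction. ∎

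**Proof of Theorem 1.** Lemmas 2 and 3 show that $X$ is not locally expressive. The regret bounds follow from Proposition 1(b) and (c), since $n/T^2\ge(n/T^2)^{2/3}$ for $n\ge T^2$. ∎

### A.3 Proof of Theorem 2

Identify $X$ with $\{1,\dots,N\}$. Affine functions on $X$ are polynomials of degree at most $2T-2$, and general position follows from the Vandermonde determinant.

Let $S$ be a shortlist and let $a\in S$. Choose an affine function $h$ that is positive on $S$ and negative on $X\setminus S$. For $s\in S\setminus\{a\}$, put
$$\psi_s(j)=\prod_{s'\in S\setminus\{s\}}(j-s')^2.$$
This polynomial has degree $2T-2$. It vanishes on $S\setminus\{s\}$ and is positive on the rest of $X$.

Choose $\lambda_s\ge0$ so that $0<h(s)-\lambda_s\psi_s(s)<h(a)$. Then $h-\sum_s\lambda_s\psi_s$ is positive on $S$, negative on $X\setminus S$, and uniquely maximized at $a$. A small perturbation of its linear part removes all ties and gives $w$ with $S(w)=S$ and $A(w)=a$. Proposition 1(a) gives the regret bounds. ∎

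### A.4 Proof of Proposition 2

Every vertex is a leader, so $X$ is expressive. The shortlists are the sets of $T$ consecutive vertices, and each extends at most $T/2$ positions on either side of its leader.

Choose $J=\lfloor N/(2T)\rfloor\ge2$ blocks of $T$ consecutive vertices, separated by gaps of at least $T$ vertices. A shortlist meets at most one block. Call the first $\lfloor T/4\rfloor\ge T/8$ vertices of a block its *head*.

Draw relevance values independently. In environment $0$, the mean is $1/2$ on the blocks and $0$ elsewhere. Environment $j\in\{1,\dots,J\}$ adds
$$\varepsilon=\tfrac14\min\{1,(J/n)^{1/3}\}$$
to the means on the head of block $j$. Let $m_j$ be the expected number of rounds, in environment $0$, whose leader lies in that head.

**Case 1: $\sum_jm_j>J/(48\varepsilon^2)$.** A shortlist whose leader lies in a head contains at most $3T/4$ block vertices, so it costs at least $1/8$ in environment $0$. The regret there is at least $J/(384\varepsilon^2)\ge J^{1/3}n^{2/3}/24$.

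**Case 2: $\sum_jm_j\le J/(48\varepsilon^2)$.** The divergence between the transcript laws in environments $0$ and $j$ is at most $\frac{16}3\varepsilon^2m_j$, and the same bound holds for standard Gaussian noise. By Pinsker's and Jensen's inequalities, their total variation distance, averaged over $j$, is at most $\sqrt{1/18}<1/4$.

Hence the expected number of rounds in environment $j$ whose shortlist meets block $j$, averaged over $j$, is at most $n/J+n/4\le3n/4$. Every other round costs at least $\varepsilon/8$. Some environment therefore has regret at least $\varepsilon n/32$.

In both cases, the regret is at least $\min\{n,J^{1/3}n^{2/3}\}/128$. The claim follows from $J\ge N/(4T)$. ∎
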